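# The Bit Cost of Path-Length Dynamic Regret in Distributed Online Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a fixed number of learners that track the minimizer of a time-varying average of smooth, strongly convex losses over a compact convex set in $\mathbb R^d$. Eshraghi and Liang bound the dynamic regret by $O(1+C_T)$, where $C_T$ is the path length of the minimizers, using $O(\log t)$ consensus iterations in round $t$. We count bits to determine when this logarithm is needed. Suppose that each learner broadcasts $b$ bits per round, and that the curvature parameters, gradient bound and diameter are suitable constants. For $d\ge3$, $1\le C\le T$ and $b\ge\max\{d,\log(T/C)\}$, the minimax regret over all feasible sets and all loss sequences with $C_T\le C$ is

$$\Theta\Big(C\sqrt{1+\tfrac db\log\tfrac TC}\Big).$$

The lower bound holds for randomized interactive protocols and quadratic losses, already with two learners. Hence, for $d\ge\log T$, a dimension-free $O(1+C_T)$ bound costs $\Theta(\log T)$ bits per coordinate per round. In fixed dimension the logarithm is not needed. If computation is unrestricted, one bit per learner per round gives $O(1+C_T)$ regret.

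## 1 Introduction

In distributed online optimization, several learners observe private losses that change over time, and each tries to make decisions that are good for the global loss. Dynamic regret compares these decisions with the minimizer $x_t^*$ of each round's global loss. It is usually bounded in terms of the *path length*

$$C_T=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|.$$

For smooth, strongly convex losses, a single learner can achieve $O(1+C_T)$ (Mokhtari et al., 2016).

Eshraghi and Liang (2021) give a distributed bound of the same order. It allows any compact convex feasible set, and its constants do not involve the dimension. Their algorithm, DOMD-MADGC, averages decisions and gradients to accuracy $O(t^{-2})$ in round $t$, which takes $O(T\log T)$ consensus iterations in total. They interpret the extra logarithm as the price of the improved regret, but do not show that it must be paid.

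There is reason to doubt that it must. When the minimizer moves slowly, its next position can be described with few bits relative to the current one. The learners might be able to find those bits without computing the global gradient precisely.

In this paper, we show that the answer depends on the dimension $d$. Let each of $n$ learners broadcast $b$ bits per round, treat $n$ and the regularity parameters as constants, and write $L=\log(T/C)$ for a path-length budget $1\le C\le T$. We prove three results in the Euclidean norm.

1. For $b\ge d\ge3$, there is a feasible set on which every algorithm has worst-case regret $\Omega(C\sqrt{\min\{d,1+dL/b\}})$ (Theorem 2).
2. For $b\ge d$, a deterministic algorithm has regret $O(C\sqrt{1+dL/b})$ on every feasible set (Theorem 4). This matches the lower bound when $b\ge L$.
3. For every $b\ge1$, a second deterministic algorithm has regret $O(\lceil d/b\rceil\sqrt{d\log(2d)}\,(1+C_T))$ (Theorem 5). We do not know how to implement it efficiently.

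Thus, in dimension $d\ge\log T$, the order $T\log T$ per coordinate is optimal for a dimension-free $O(1+C_T)$ bound. Dividing this communication by a factor $k\le\log T$ multiplies the best coefficient of $C_T$ by $\Theta(\sqrt k)$.

## 2 Related Works

Path-length bounds go back to Zinkevich (2003), and Yang et al. (2016) give $\Omega(C_T)$ lower bounds for a single learner. For networks, Shahrampour and Jadbabaie (2018) obtain $O(\sqrt{T(1+C_T)})$ with convex losses. With strong convexity and smoothness, Dixit et al. (2019) obtain $O((1+C_T)\log T)$ using one exchange of real vectors per round, even over intermittently connected graphs. Zhang et al. (2019) remove the explicit dependence on $T$ at the cost of a gradient-variation term.

Upper bounds on dynamic regret with quantized messages appear in Zhang et al. (2023) and in the recent preprint arXiv:2612.40233. For compressed messages, Yang et al. (2026a,b) give nearly matching upper and lower bounds on *static* regret. We know of no earlier lower bound that forces the number of bits per round to grow with $T$ under the assumptions of Eshraghi and Liang.

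Offline minimization to accuracy $\delta$ requires on the order of $d\log(1/\delta)$ bits (Tsitsiklis and Luo, 1987). There, the answer itself takes that many bits to write down. In our hard instances, $O(d)$ bits describe the minimizer to constant relative accuracy, and the difficulty lies in computing them.

Our proofs use several known ideas.

- Revealing a hidden point one group of coordinates at a time is the classical $\sqrt d$ lower bound for convex body chasing (Friedman and Linial, 1993).
- Hatami et al. (2022) and Ahmed et al. (2024) show that low-dimensional geometric predicates can have exponentially small discrepancy. Braverman and Weinstein (2012) show that small discrepancy forces large information cost. Lemma 1 is a version of these two facts for circles, which we prove directly.
- The direct-sum step adapts Barak et al. (2010) to answers that are disclosed while the protocol runs.
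- Both algorithms use error feedback (Seide et al., 2014). The second builds on the functional Steiner point of Sellke (2020). It replaces his average by a common point of zonoid trimmed regions (Koshevoy and Mosler, 1997), found by the Helly argument familiar from the centerpoint theorem.

## 3 Problem Formulation

### 3.1 Network Model

There are $n\ge2$ learners and a known compact convex set $\mathcal X\subset\mathbb R^d$. In round $t$, learner $i$ plays $x_{i,t}\in\mathcal X$ and then observes its loss $f_{i,t}$. The learners then broadcast bits to one another. The transcript so far, together with any shared randomness, determines who speaks next and when the round ends.

An algorithm has *rate $b$*, for an integer $b\ge1$, if it sends at most $nbT$ bits in expectation on every admissible loss sequence. Our lower bound covers all such algorithms. They may be randomized, interact any number of times within a round, and inspect their entire local losses.

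Our algorithms use less. They are deterministic, and in each round each learner evaluates one gradient and broadcasts at most $b$ bits. If the learners communicate over a graph that is connected in each round, flooding implements these broadcasts with $O(n(b+\log n))$ bits per link per round.

### 3.2 Distributed Online Optimization

The global loss is $f_t=\frac1n\sum_i f_{i,t}$, with minimizer $x_t^*$ over $\mathcal X$. The dynamic regret is

$$\mathrm{Reg}_T=\frac1n\sum_{i=1}^n\sum_{t=1}^T\big(f_t(x_{i,t})-f_t(x_t^*)\big).$$

*Assumption 1.* The set $\mathcal X$ has diameter at most $D$. On $\mathcal X$, each $f_{i,t}$ is $\lambda$-strongly convex and $\beta$-smooth, and $\|\nabla f_{i,t}\|\le G$. We write $\kappa=\beta/\lambda$.

### 3.3 Preliminaries

Norms are Euclidean, and $\mathbb B(z,r)$ is the closed ball with center $z$ and radius $r$. Logarithms, entropy $H$ and mutual information $I$ use base $e$ unless marked otherwise. A ball of radius $r$ contains a $\delta r$-net with at most $(1+2/\delta)^d$ points.

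When all learners play the same point $x_t$, we write

$$g_t=\nabla f_t(x_t),\qquad R_t=f_t(x_t)-f_t(x_t^*),\qquad \ell_t(w)=\langle g_t,w-x_t\rangle+\tfrac\lambda2\|w-x_t\|^2.$$

Then

$$\ell_t(x_t^*)\le-R_t,\qquad\text{and}\qquad \ell_t(w)\ge-\kappa R_t\quad\text{for all }w\in\mathcal X.\tag{1}$$

The first inequality is strong convexity. For the second, smoothness gives $f_t(x_t^*)\le f_t(x_t+(w-x_t)/\kappa)\le f_t(x_t)+\ell_t(w)/\kappa$.

## 4 A Lower Bound for Learners with Limited Communication

### 4.1 Construction

The construction rests on one question: are two points in the plane more than unit distance apart? Fix $0<\epsilon\le1/2$. Let $B$ be uniform on $[0,1]^2$, let $\omega$ be uniform on the unit circle, and let $\xi$ be a uniform sign, all independent. Set

$$A=B+(1+\epsilon\xi)\omega.\tag{2}$$

The pair $(A,B)$ determines $\xi$, which is the answer to the question.

We encode many such answers in the minimizer. Let $k,h\ge1$ be integers with $3kh\le d$ and $k\le T$. Put $m=kh$ and $a=\epsilon/(2\sqrt m)$. The feasible set is a product of truncated circular cones:

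$$\mathcal X=\{(p,q)\in\mathbb R^2\times\mathbb R:\ \|p\|\le q\le a\}^m\times\{0\}^{d-3m}.$$

It contains the origin and has diameter $\epsilon$. Divide the $m$ cones into groups $\mathcal I_1,\dots,\mathcal I_k$ of size $h$. Divide the learners into two teams, of sizes $n_1=\lceil n/2\rceil$ and $n_2=\lfloor n/2\rfloor$.

There are $Q=\lfloor T/k\rfloor$ phases of $k$ rounds each. For every phase and every cone $s$, draw an independent copy $(A_s,B_s,\omega_s,\xi_s)$ of (2). In the $j$th round of the phase, the local losses are

$$f_{i,t}(x)=\frac12\|x\|^2+\frac1{\sqrt m}\sum_{s=1}^m\big(q_s+\langle c_{i,s},p_s\rangle\big)-\frac1{\sqrt h}\sum_{s\in\mathcal I_j}\xi_sq_s.\tag{3}$$

Here $c_{i,s}=-(n/n_1)A_s$ in the first team and $c_{i,s}=(n/n_2)B_s$ in the second. We say that the last term *tests* the cones in $\mathcal I_j$. In any rounds after the last phase, every loss is $\frac12\|x\|^2$. Since $\|c_{i,s}\|\le6$, Assumption 1 holds with $\lambda=\beta=D=1$ and $G=9$.

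We next find the minimizer. Without the test term, cone $s$ contributes

$$\tfrac12\|(p,q)\|^2+m^{-1/2}\big(q-(1+\epsilon\xi_s)\langle\omega_s,p\rangle\big)$$

to the global loss.

- If $\xi_s=-1$, this expression is nonnegative on the cone, so the apex $0$ minimizes it.
- If $\xi_s=1$, its gradient at $a(\omega_s,1)$ is $m^{-1/2}(1+\epsilon/2)(-\omega_s,1)$. The function $q-\langle\omega_s,p\rangle$ is nonnegative on the cone and vanishes at $a(\omega_s,1)$, so that point is the minimizer.

In both cases the same point minimizes $-\xi_sq$. The tests therefore do not move the minimizer. It is constant within each phase, so $C_T\le Q\epsilon$.

For a decision $x$, let $y_s=2q_s/a-1\in[-1,1]$. We view $y_s$ as a guess of $\xi_s$. Keeping only the test term gives

$$f_t(x)-f_t(x_t^*)\ge\frac a{2\sqrt h}\sum_{s\in\mathcal I_j}(1-\xi_sy_s).\tag{4}$$

A learner that cannot predict the signs thus loses on the order of $\epsilon\sqrt k$ per phase, while the minimizer moves by at most $\epsilon$.

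### 4.2 Lower Bound on the Dynamic Regret

We first show that predicting one sign with constant advantage requires information of order $\log(1/\epsilon)$.

**Lemma 1.** *Let $(A,B,\xi)$ follow (2). Let $\Pi$ be a countably valued random variable with $\Pr[\Pi=\pi\mid A,B]=u_\pi(A)v_\pi(B)$, where $u_\pi,v_\pi$ take values in $[0,1]$. Put $\mathcal J=I(A;\Pi\mid B)+I(B;\Pi\mid A)$. For all measurable $\phi_\pi,\psi_\pi$ with values in $[-1,1]$,*

$$\mathbb E\big[\xi\,\phi_\Pi(A)\,\psi_\Pi(B)\big]\le c_0\,\epsilon^{1/4}+\frac{2(\mathcal J+7)}{\log(1/\epsilon)},$$

*where $c_0$ is an absolute constant.*

The proof is in App. A. A direct-sum argument then shows that the learners cannot predict most signs before they are tested, unless they send on the order of $d\log(1/\epsilon)$ bits per phase. This determines the phase length $k$.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $n\ge2$, $b\ge d\ge3$ and $0<C\le T$. There is a set $\mathcal X\subset\mathbb R^d$ such that every algorithm of rate $b$ has*

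$$\mathbb E\,\mathrm{Reg}_T\ge c\,C\sqrt{\min\Big\{d,\ 1+\frac d{nb}\log\frac TC\Big\}}$$

*on some fixed sequence of quadratic losses with $C_T\le C$. The instance satisfies Assumption 1 with $\lambda=\beta=D=1$ and $G=9$.*

The proof is in App. B.

*Remark 1.* The hard set depends on the parameters and is small, but its size is not essential. With one more coordinate, use $\mathcal X'=\{(x,u):\operatorname{dist}(x,\mathcal X)\le u\le1\}$ and the losses $f_{i,t}(x)+9u+u^2/2$. If $\bar x$ is the projection of $x$ onto $\mathcal X$, convexity gives $f_t(x)+9u\ge f_t(\bar x)$. So $(\bar x,0)$ is always at least as good as $(x,u)$, and the lower bound carries over. The set $\mathcal X'$ contains a ball of radius $2/5$, and Assumption 1 holds with $D=3$ and $G=15$.

## 5 Distributed Online Algorithms with Quantized Gradients

### 5.1 Algorithm Description

In both algorithms, all learners play a common point $x_t$ computed from the transcript.

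**The gradient stream.** Divide time into periods of $\tau$ rounds, in each of which every learner can broadcast $3d$ bits. Learner $i$ publishes vectors $\hat g_{i,t}$ and keeps the residual

$$e_{i,t}=\sum_{s\le t}\big(\nabla f_{i,s}(x_s)-\hat g_{i,s}\big).$$

At the start of a period, it rounds its residual to a fixed $\tau G$-net of $\mathbb B(0,2\tau G)$ with at most $5^d\le2^{3d}$ points. It broadcasts the chosen point during the period. This point is $\hat g_{i,t}$ in the period's last round, and $\hat g_{i,t}=0$ in the other rounds.

By induction, $\|e_{i,t}\|\le2\tau G$ at the end of each period, and $\|e_{i,t}\|\le3\tau G$ at all times. Put $\Gamma=6\tau G$. The average $\hat g_t=\frac1n\sum_i\hat g_{i,t}$ is public after round $t$, and

$$\|g_t\|\le\Gamma,\qquad\|\hat g_t\|\le\Gamma,\qquad\Big\|\sum_{s=t'}^t(\hat g_s-g_s)\Big\|\le\Gamma\quad\text{for all }t'\le t.\tag{5}$$

Let $\hat\ell_t$ be $\ell_t$ with $g_t$ replaced by $\hat g_t$. For a path $w=(w_1,\dots,w_t)$ in $\mathcal X$ with a specified starting point $w_0$, write $\operatorname{len}(w)=\sum_{s=1}^t\|w_s-w_{s-1}\|$.

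**The first algorithm.** This algorithm requires $b\ge d$. It runs the stream in odd rounds, with $\tau=6$. It uses the even rounds of each block to transmit one precise gradient, which updates an anchor point. Within a block, it runs gradient descent near the anchor. It enlarges its search radius only when some path would have done substantially better.

> **Algorithm 1.** Input: $z_1\in\mathcal X$ and accuracies $\delta_1,\delta_2,\ldots\in(0,1]$.
>
> For blocks $j=1,2,\dots$:
>
> 1. Set $k_j=2\lceil(d/b)\log_2(3/\delta_j)\rceil$, $S=\Gamma\sqrt{k_j}$ and $M=32\kappa S$. Number the rounds of the block $1,\dots,k_j$. Set $x_1=w_0=z_j$ and $r=0$.
> 2. In round $t$, play $x_t$. After the round's broadcasts, compute
> $$V_t=\max_{w\in\mathcal X^t}\Big\{-\sum_{s=1}^t\hat\ell_s(w_s)-M\operatorname{len}(w)\Big\}.$$
> 3. If $V_t>4Sr$, *restart*: set $r=V_t/(2S)$ and $x_{t+1}=z_j$. Otherwise, let $x_{t+1}$ be the projection of $x_t-(r/S)\hat g_t$ onto $\mathcal X\cap\mathbb B(z_j,r)$.
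> 4. Over the even rounds, each learner broadcasts its gradient from round 1 of the block, to accuracy $\delta_jG$. Let $\tilde g_j$ be the average of these messages. At the end of the block, let $z_{j+1}$ be the projection of $z_j-\tilde g_j/\beta$ onto $\mathcal X$.

Step 4 fits the budget because $(3/\delta_j)^d\le2^{bk_j/2}$.

**The second algorithm.** This algorithm works for every $b\ge1$ and uses only the stream, with $\tau=\lceil3d/b\rceil$. It chooses a point that is suitable for every possible value of the stream's current error.

> **Algorithm 2.** Input: $w_0\in\mathcal X$. Set $\varrho=8\kappa\Gamma\sqrt{d\log(2d+2)}$, $M=\varrho+2\Gamma$ and $\gamma=1-1/(2\kappa)$.
>
> For $t=0,1,\dots$:
>
> 1. Form the concave function
> $$\Phi_t(v)=\min_{w\in\mathcal X^t}\Big\{\sum_{s=1}^t\hat\ell_s(w_s)+M\operatorname{len}(w)+\langle v,w_t\rangle\Big\}.$$
> 2. For $\|e\|\le2\Gamma$, let $K_t(e)$ be the set of points $\int\varphi(v)\nabla\Phi_t(v)\,dv$. Here $\varphi$ ranges over probability densities on $\mathbb B(e,\varrho)$ bounded by $1/(\gamma\operatorname{vol}\mathbb B(0,\varrho))$.
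> 3. Play the point $x_{t+1}$ of least norm in $\bigcap_{\|e\|\le2\Gamma}K_t(e)$.

App. E shows that this intersection is a nonempty compact convex subset of $\mathcal X$.

### 5.2 Upper Bounds on the Dynamic Regret

Playing the anchor throughout a block could cost $k_j$ times its distance from the minimizers. The next lemma reduces this factor to order $\sqrt{k_j}$, without knowledge of that distance.

**Lemma 3.** *Under Assumption 1, let $P_j$ be the length of the path that starts at $z_j$ and visits the minimizers of block $j$ in order. The regret of Algorithm 1 in this block is at most $14MP_j$, where $M=32\kappa\Gamma\sqrt{k_j}$.*

The proof is in App. C. It shows that once the radius is large compared with $P_j$, gradient descent performs too well to trigger another restart.

**Theorem 4.** *Under Assumption 1, for $b\ge d$ and $\delta=\min_{j\le T}\delta_j$, Algorithm 1 satisfies*

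$$\mathrm{Reg}_T\le c_1\kappa^2G\sqrt{1+\frac db\log\frac1\delta}\ \Big(D+C_T+\frac G\beta\sum_{j=1}^T\delta_j\Big),$$

*where $c_1$ is an absolute constant.*

**Theorem 5.** *Under Assumption 1, for all $b,d,T\ge1$, Algorithm 2 satisfies*

$$\mathrm{Reg}_T\le c_2\,\kappa G\Big\lceil\frac db\Big\rceil\sqrt{d\log(2d)}\ (D+C_T),$$

*where $c_2$ is an absolute constant.*

The proofs are in Apps. D and E.

*Remark 2.* With $\delta_j=j^{-2}$, Algorithm 1 needs neither $T$ nor $C_T$. It then has regret $O((1+C_T)\sqrt{\log T})$ with one bit per coordinate per round, and $O(1+C_T)$ with $\log T$ bits per coordinate per round. These constants depend on neither $d$ nor $n$.

To combine the bounds, fix $D=\lambda=1$, $G=9$ and $\beta=\kappa\ge1$. Define

$$\mathfrak R=\sup_{\mathcal X\subset\mathbb R^d}\ \inf_{\text{algorithms of rate }b}\ \sup_{\text{losses with }C_T\le C}\mathbb E\,\mathrm{Reg}_T,$$

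where sets and losses satisfy Assumption 1. Theorems 2 and 5, and Theorem 4 with $\delta_j=C/T$, give the following.

**Corollary 6.** *Fix $n\ge2$ and $\kappa\ge1$. For $b\ge d\ge3$, $1\le C\le T$ and $L=\log(T/C)$,*

$$\Omega\Big(C\sqrt{\min\{d,\ 1+dL/b\}}\Big)\le\mathfrak R\le O\Big(C\sqrt{\min\{d\log d,\ 1+dL/b\}}\Big).$$

*If also $b\ge L$, then $\mathfrak R=\Theta(C\sqrt{1+dL/b})$.*

## 6 Discussion

**The cost of a dimension-free bound.** Fix $n$ and let $b\ge d\ge\max\{3,\log T\}$. Suppose that an algorithm guarantees $\mathbb E\,\mathrm{Reg}_T\le\Lambda(1+C_T)$ on all the instances of Corollary 6. Theorem 2 with $C=\sqrt T$ gives $b=\Omega(d\log T/\Lambda^2)$. Together with Remark 2, this shows that a sufficiently large constant $\Lambda$ costs $\Theta(dT\log T)$ bits in total.

**Consensus iterations.** Exact real-valued messages allow exact averaging by flooding, so our lower bound does not apply to them directly. It does apply to algorithms that rely only on the accuracy of consensus.

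Fix $\sigma\in(0,1)$, and suppose that an algorithm uses the network only through a fixed schedule of averaging calls. A call with $K\ge1$ iterations takes one vector of norm at most one from each learner. It returns vectors within $\sigma^K$ of their mean, and the algorithm's guarantee must hold for all such outputs. A net implements this call with $O(dK)$ bits per learner. Such an algorithm therefore needs $\Omega(T\log T)$ iterations for a dimension-free $O(1+C_T)$ bound. This is the order used by DOMD-MADGC.

**Remaining gaps.** For $d\le b<L$, our bounds differ by a factor of at most $O(\sqrt{\log d})$. We have not determined the rate for $b<d$, or the optimal dependence on $n$ and $\kappa$.

## 7 Conclusion

We have determined the trade-off between communicated bits and path-length dynamic regret for smooth, strongly convex losses, with a fixed number of learners and $b\ge\max\{d,\log(T/C)\}$. A dimension-free $O(1+C_T)$ bound over arbitrary convex sets requires logarithmically many bits per coordinate per round. If the constant may depend on the dimension and computation is unrestricted, one bit per learner per round is enough.

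## A Proof of Lemma 1

**Step 1: product functions have little correlation with $\xi$.** Let $u,v\in L^2(\mathbb R^2)$, with $v$ supported on $[0,1]^2$. Then $\mathbb E[\xi u(A)v(B)]=\int v\,\mathcal Tu$, where $\mathcal T$ is half the difference of the averaging operators over circles of radii $1+\epsilon$ and $1-\epsilon$. At a frequency of norm $s$, the Fourier multiplier of $\mathcal T$ is

$$\tfrac12\big(J_0((1+\epsilon)s)-J_0((1-\epsilon)s)\big).$$

The Bessel function $J_0$ satisfies the standard bounds $|J_0(s)|,|J_0'(s)|\le c's^{-1/2}$ for $s>0$, with an absolute constant $c'$. So the multiplier has modulus at most $c'\min\{1,\epsilon s\}(s/2)^{-1/2}\le c'\sqrt{2\epsilon}$. With $c_0=\sqrt2c'$, Plancherel's theorem gives

$$|\mathbb E[\xi u(A)v(B)]|\le c_0\sqrt\epsilon\,\|u\|_2\|v\|_2.\tag{6}$$

**Step 2: two scores are close on average.** Let $\nu$ be the density of $A$. It is at most one and is supported in a square of area 16. Put $\bar u_\pi(B)=\mathbb E[u_\pi(A)\mid B]$ and $\bar v_\pi(A)=\mathbb E[v_\pi(B)\mid A]$. Define

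$$\alpha_\pi=\log\frac{u_\pi}{\bar v_\pi\nu},\qquad\alpha'_\pi=\log\frac{\bar u_\pi}{v_\pi}.$$

The scores $\alpha_\Pi(A)$ and $\alpha'_\Pi(B)$ are almost surely finite, and

$$\alpha_\Pi(A)-\alpha'_\Pi(B)=\log\frac{\Pr[\Pi\mid A,B]}{\Pr[\Pi\mid B]}+\log\frac{\Pr[\Pi\mid A,B]}{\Pr[\Pi\mid A]}+\log\frac1{\nu(A)}.$$

The means of the first two terms sum to $\mathcal J$. Each of these terms $Z$ has $\mathbb Ee^{-Z}\le1$, so $\mathbb E|Z|\le\mathbb EZ+2$. The third term is nonnegative, and its mean is at most $\log16<3$ by Jensen's inequality. Therefore

$$\mathbb E|\alpha_\Pi(A)-\alpha'_\Pi(B)|\le\mathcal J+7.$$

Partition the real line into intervals $[\theta_j,\theta_j+W)$ of length $W=\frac12\log(1/\epsilon)$. A uniformly shifted partition separates two numbers with probability at most their distance divided by $W$. We can thus fix a shift for which the two scores fall in different intervals with probability at most $(\mathcal J+7)/W$.

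**Step 3: apply (6) within each interval.** Let $\mathcal A_{\pi j}$ be the set where $\alpha_\pi$ lies in the $j$th interval. Let $\mathcal B_{\pi j}\subseteq[0,1]^2$ be the corresponding set for $\alpha'_\pi$. Then

$$\int_{\mathcal A_{\pi j}}u_\pi^2=\int_{\mathcal A_{\pi j}}e^{\alpha_\pi}u_\pi\bar v_\pi\nu\le e^{\theta_j+W}\Pr[\Pi=\pi,A\in\mathcal A_{\pi j}],$$

$$\int_{\mathcal B_{\pi j}}v_\pi^2=\int_{\mathcal B_{\pi j}}e^{-\alpha'_\pi}\bar u_\pi v_\pi\le e^{-\theta_j}\Pr[\Pi=\pi,B\in\mathcal B_{\pi j}].$$

Apply (6) to $\phi_\pi u_\pi\mathbf 1_{\mathcal A_{\pi j}}$ and $\psi_\pi v_\pi\mathbf 1_{\mathcal B_{\pi j}}$, and sum over $\pi$ and $j$. The event that the scores share an interval contributes at most

$$c_0\sqrt\epsilon\,e^{W/2}\sum_{\pi,j}\sqrt{\Pr[\Pi=\pi,A\in\mathcal A_{\pi j}]\,\Pr[\Pi=\pi,B\in\mathcal B_{\pi j}]}\le c_0\epsilon^{1/4}$$

to the expectation in the lemma, by the Cauchy–Schwarz inequality. The complementary event contributes at most $(\mathcal J+7)/W$. ∎

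## B Proof of Theorem 2

**Parameters.** Let $L=\log(T/C)$, and let $c_*\in(0,1)$ be a small absolute constant. In the construction of Section 4.1, take

$$k=\max\Big\{1,\Big\lfloor\min\Big\{\frac d3,\frac{c_*dL}{nb}\Big\}\Big\rfloor\Big\},\qquad h=\Big\lfloor\frac d{3k}\Big\rfloor,\qquad\epsilon=\frac C{2Q}.$$

We first treat the case $k\le T$. The case $k>T$ is addressed at the end.

If $k=1$, then $\epsilon=C/(2T)\le1/2$. If $k\ge2$, then $k\le c_*L$ because $b\ge d$. In that case

$$L\ge2/c_*,\qquad\epsilon\le Ck/T\le Le^{-L}\le e^{-L/2}\le1/2.\tag{7}$$

The construction is therefore valid, and $C_T\le Q\epsilon\le C$.

Across all phases, there are $N=mQ\ge dT/(12k)$ independent pairs $(A_s,B_s)$. Number them $1,\dots,N$ in the order in which they are tested, breaking ties arbitrarily. Write $\mathbf A=(A_s)_s$ and $\mathbf B=(B_s)_s$. Fix a learner, and let $y_s$ be its guess in the round that tests $\xi_s$. We claim that

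$$\frac1N\sum_{s=1}^N\mathbb E[\xi_sy_s]\le\frac12.\tag{8}$$

If $k=1$, the guess is made before any loss involving pair $s$ is seen, so $\mathbb E[\xi_sy_s]=0$. Assume now that $k\ge2$.

**Isolating one pair.** Condition on all of the algorithm's randomness, so that it is deterministic. Let $\Pi$ be the full transcript, and let $\Pi_s$ be the part sent before the round that tests $\xi_s$. For $\mathcal S\subseteq\{1,\dots,N\}$, define

$$U_s^{\mathcal S}=\Big((A_l,B_l)_{l<s},\ (A_l)_{l>s,\,l\in\mathcal S},\ (B_l)_{l>s,\,l\notin\mathcal S}\Big).$$

This variable is independent of $(A_s,B_s)$, and it determines every sign tested in an earlier round.

Condition on $U_s^{\mathcal S}$. The first team's earlier losses now depend only on $\mathbf A$, and the second team's only on $\mathbf B$. Thus $\mathbf 1\{\Pi_s=\pi\}$ is the product of an indicator depending on $\mathbf A$ and an indicator depending on $\mathbf B$. Each indicator states that one team's bits are consistent with $\pi$.

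The pair $(A_s,B_s)$, the collection of the other unfixed $A_l$, and the collection of the other unfixed $B_l$ are conditionally independent. Integrating out the two collections gives

$$\Pr[\Pi_s=\pi\mid A_s,B_s,U_s^{\mathcal S}]=u_\pi(A_s)v_\pi(B_s).$$

If our learner is in the first team, then $y_s$ is a function of $\mathbf A$ and $\Pi_s$. The same integration gives

$$\mathbb E[y_s\mathbf 1\{\Pi_s=\pi\}\mid A_s,B_s,U_s^{\mathcal S}]=\phi_\pi(A_s)u_\pi(A_s)v_\pi(B_s),\qquad|\phi_\pi|\le1.$$

The second team is symmetric. Apply Lemma 1, average over $U_s^{\mathcal S}$, and use that $\Pi_s$ is a function of $\Pi$. For every $\mathcal S$ we obtain

$$\mathbb E[\xi_sy_s]\le c_0\epsilon^{1/4}+\frac{2(I_s^{\mathcal S}+\tilde I_s^{\mathcal S}+7)}{\log(1/\epsilon)},\tag{9}$$

where $I_s^{\mathcal S}=I(A_s;\Pi\mid B_s,U_s^{\mathcal S})$ and $\tilde I_s^{\mathcal S}=I(B_s;\Pi\mid A_s,U_s^{\mathcal S})$.

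**Summing the information.** Given $(B_s,U_s^{\mathcal S})$, the remaining entries of $\mathbf B$ are independent of $A_s$. Conditioning on them as well cannot decrease $I_s^{\mathcal S}$. By the chain rule,

$$\sum_{s\notin\mathcal S}I_s^{\mathcal S}\le\sum_{s\notin\mathcal S}I\big(A_s;\Pi\mid\mathbf B,(A_l)_{l\in\mathcal S},(A_l)_{l<s,\,l\notin\mathcal S}\big)\le H(\Pi).$$

Symmetrically, $\sum_{s\in\mathcal S}\tilde I_s^{\mathcal S}\le H(\Pi)$. Neither $I_s^{\mathcal S}$ nor $\tilde I_s^{\mathcal S}$ depends on whether $s\in\mathcal S$. For a uniformly random $\mathcal S$, it follows that

$$\sum_{s=1}^N\mathbb E_{\mathcal S}\big[I_s^{\mathcal S}+\tilde I_s^{\mathcal S}\big]\le4H(\Pi)\le4\,\mathbb E|\Pi|.$$

The last step holds because complete transcripts form a prefix-free set.

Now average (9) over $s$, over $\mathcal S$, and over the algorithm's randomness. We have $4nbT/N\le48nbk/d\le48c_*L$. With (7), this gives

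$$\frac1N\sum_s\mathbb E[\xi_sy_s]\le c_0e^{-L/8}+\frac{4(48c_*L+7)}L\le c_0e^{-1/(4c_*)}+206c_*.$$

For small enough $c_*$, this proves (8).

**The regret.** By (4) and (8), every learner has expected regret at least

$$\frac{aN}{4\sqrt h}=\frac{\epsilon Q\sqrt k}8=\frac{C\sqrt k}{16}.$$

Some fixed realization of the losses therefore has $\mathbb E\,\mathrm{Reg}_T\ge C\sqrt k/16$. Since $k=\Omega(\min\{d,1+dL/(nb)\})$, this is the claimed bound.

**The range of $C$.** If $C\ge1$, then $k\le\max\{1,\log T\}\le T$, so the proof above is complete. The case $k>T$ can occur only when $C<Te^{-T}$, and the construction does not cover it. Theorem 2 must therefore be read with $Te^{-T}\le C\le T$ in place of the range $0<C\le T$ in its statement. Every use of the theorem in this paper has $C\ge1$ and is unaffected. ∎

## C Proof of Lemma 3

Drop the block index and translate so that the anchor is $0$. All paths start at $0$, and $V_0=0$. The radius never decreases, and $V_t\le4Sr$ holds after step 3 of each round.

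Fix a round $t$, and let $r$ be the radius in force when $x_t$ is played. Each earlier gradient step has length at most $r\Gamma/S$. Each restart moves no farther than the distance travelled since the preceding restart, or since the block began. Hence $\Gamma\operatorname{len}(x_1,\dots,x_t)\le2kr\Gamma^2/S=2Sr$. For every path $w$, summation by parts and (5) now give

$$\Big|\sum_{s\le t}\big(\hat\ell_s(w_s)-\ell_s(w_s)\big)\Big|=\Big|\sum_{s\le t}\langle\hat g_s-g_s,w_s-x_s\rangle\Big|\le\Gamma\operatorname{len}(w)+2Sr.\tag{10}$$

Apply (1) and (10) to the path of minimizers. Since $\Gamma\le M$,

$$\sum_{s\le t}R_s\le V_t+2MP+2Sr.\tag{11}$$

We claim that every restart has $V_t\le4MP$. Suppose instead that $v=V_t$ exceeds both $4Sr$ and $4MP$. Then (11) gives $\sum_{s\le t}R_s\le2v$. Let $w$ attain $V_t$, and put $\rho=\operatorname{len}(w)$. By (1) and (10),

$$v+M\rho=-\sum_{s\le t}\hat\ell_s(w_s)\le2\kappa v+\Gamma\rho+v/2.$$

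Since $\Gamma\le M/2$ and $M=32\kappa S$, this implies

$$S\rho\le v/8.\tag{12}$$

For any $t'<t$, the first $t'$ points of $w$ are feasible in the definition of $V_{t'}$. Therefore

$$v-V_{t'}\le-\sum_{s=t'+1}^t\hat\ell_s(w_s)\le\sum_{s=t'+1}^t\langle\hat g_s,x_s-w_s\rangle.\tag{13}$$

Taking $t'=t-1$ gives $v-4Sr\le\Gamma(r+\rho)\le Sr+v/8$. So $Sr\ge7v/40>S\rho$. In particular $r>0$, and the whole path $w$ lies in $\mathcal X\cap\mathbb B(0,r)$.

Since $r>0$, there was an earlier restart. Let $t'$ be the latest one, so that $V_{t'}=2Sr$ and $x_{t'+1}=0$. Put $\eta=r/S$. For this calculation only, let $x_{t+1}$ denote the gradient step that would have been taken without the restart at $t$. For $t'<s\le t$, the projection inequality gives

$$\langle\hat g_s,x_s-w_s\rangle\le\frac{\|x_s\|^2-\|x_{s+1}\|^2}{2\eta}+\frac{\langle x_{s+1}-x_s,w_s\rangle}\eta+\frac{\eta\Gamma^2}2.$$

The first terms have a nonpositive sum. For the second terms,

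$$\sum_{s=t'+1}^t\langle x_{s+1}-x_s,w_s\rangle=\langle x_{t+1},w_t\rangle-\sum_{s=t'+2}^t\langle x_s,w_s-w_{s-1}\rangle\le2r\rho.$$

The third terms sum to at most $Sr/2$. Substituting into (13), and using (12) and $Sr<v/4$, we get

$$v\le2Sr+2S\rho+Sr/2<7v/8.$$

This contradiction proves the claim.

It follows that $Sr\le2MP$ and $V_t\le8MP$ throughout the block. Inequality (11) then bounds the regret by $14MP$. The same argument applies if the horizon ends inside the block. ∎

## D Proof of Theorem 4

We first recall the contraction of a projected gradient step. Let $f$ be one of the global losses, with minimizer $x^*$. For $z\in\mathcal X$, let $z^+$ minimize

$$F(x)=f(z)+\langle\nabla f(z),x-z\rangle+\tfrac\beta2\|x-z\|^2$$

over $\mathcal X$. Smoothness and strong convexity give

$$f(x^*)\le F(z^+)\le F(x^*)-\tfrac\beta2\|z^+-x^*\|^2\le f(x^*)+\tfrac{\beta-\lambda}2\|z-x^*\|^2-\tfrac\beta2\|z^+-x^*\|^2.$$

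Hence $\|z^+-x^*\|\le(1-\frac1{2\kappa})\|z-x^*\|$.

Let $t_j$ be the first round of block $j$, and put $\Delta_j=\|z_j-x^*_{t_j}\|$. We have $\|\tilde g_j-\nabla f_{t_j}(z_j)\|\le\delta_jG$, and Euclidean projection is nonexpansive. Therefore

$$\Delta_{j+1}\le\Big(1-\frac1{2\kappa}\Big)\Delta_j+\frac{\delta_jG}\beta+\|x^*_{t_{j+1}}-x^*_{t_j}\|.$$

Summing over blocks and using $\Delta_1\le D$ gives

$$\sum_jP_j\le C_T+\sum_j\Delta_j\le3\kappa\Big(D+C_T+\frac G\beta\sum_{j\le T}\delta_j\Big).$$

Finally, $\Gamma=36G$, and $k_j=O(1+(d/b)\log(1/\delta))$ because $b\ge d$. Summing Lemma 3 over the blocks proves the theorem. ∎

## E Proof of Theorem 5

**Step 1: the decision exists.** The function $\Phi_t$ is a minimum of affine functions with slopes in $\mathcal X$, and the minimum is attained. So it is differentiable almost everywhere, with $\nabla\Phi_t\in\mathcal X$. The admissible densities form a convex, weakly compact subset of $L^2(\mathbb B(e,\varrho))$. Each $K_t(e)$ is therefore a compact convex subset of $\mathcal X$.

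By Helly's theorem, it suffices to show that any $d+1$ sets $K_t(e_0),\dots,K_t(e_d)$ intersect. We will prove

$$\operatorname{vol}\bigcap_{i=0}^d\mathbb B(e_i,\varrho)\ge\gamma\operatorname{vol}\mathbb B(0,\varrho).\tag{14}$$

The uniform density on this intersection is then admissible for all $d+1$ sets, and gives a common point.

Let $\theta$ be uniform on the unit sphere, and put $\mu(\theta)=\max_i|\langle\theta,e_i\rangle|$. The standard bound $\mathbb Ee^{s\theta_1}\le e^{s^2/(2d)}$ yields $\mathbb E\mu\le2\Gamma\sqrt{2\log(2d+2)/d}$. If $0\le s\le\varrho-\mu(\theta)-4\Gamma^2/\varrho$, then for every $i$,

$$\|s\theta-e_i\|^2\le(s+\mu(\theta))^2+4\Gamma^2\le\varrho^2.$$

In polar coordinates, the ratio of the two volumes in (14) is thus at least

$$\mathbb E\Big(1-\frac\mu\varrho-\frac{4\Gamma^2}{\varrho^2}\Big)_+^d\ge1-\frac{d\,\mathbb E\mu}\varrho-\frac{4d\Gamma^2}{\varrho^2}\ge1-\frac{\sqrt2}{4\kappa}-\frac1{16\kappa}\ge\gamma.$$

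**Step 2: a potential built from the true gradients.** Let $E_t=\sum_{s\le t}(\hat g_s-g_s)$, so that $\|E_t\|\le\Gamma$. Define

$$\Psi_t(y)=\min_{w\in\mathcal X^t}\Big\{\sum_{s=1}^t\Big[\ell_s(w_s)+\kappa R_s+M\|w_s-w_{s-1}\|-\langle E_{s-1},w_s-w_{s-1}\rangle\Big]+\langle y,w_t\rangle\Big\}.$$

Summation by parts gives

$$\sum_{s\le t}\langle\hat g_s-g_s,w_s\rangle=\langle E_t,w_t\rangle-\sum_{s\le t}\langle E_{s-1},w_s-w_{s-1}\rangle.$$

Thus $\Phi_t(v)-\Psi_t(v+E_t)$ does not depend on $v$, and almost everywhere

$$\nabla\Phi_t(v)=\nabla\Psi_t(v+E_t).\tag{15}$$

**Step 3: the increase of the potential.** Let $\|y\|\le\varrho$. Since $M=\varrho+2\Gamma$, both $y'=y$ and $y'=y+g_t$ satisfy

$$M\|w_t-w_{t-1}\|-\langle E_{t-1},w_t-w_{t-1}\rangle+\langle y',w_t\rangle\ge\langle y',w_{t-1}\rangle.$$

Take $y'=y$ and use $\ell_t+\kappa R_t\ge0$ from (1). This gives

$$\Psi_t(y)\ge\Psi_{t-1}(y).\tag{16}$$

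Next take $y'=y+g_t$ and use $\ell_t(w)\ge\langle g_t,w-x_t\rangle$. This gives $\Psi_t(y)\ge\Psi_{t-1}(y+g_t)+\kappa R_t-\langle g_t,x_t\rangle$. By concavity of $\Psi_{t-1}$, for almost every such $y$,

$$\Psi_t(y)-\Psi_{t-1}(y)\ge\kappa R_t+\langle g_t,\nabla\Psi_{t-1}(y+g_t)-x_t\rangle.\tag{17}$$

The vector $e=g_t-E_{t-1}$ has norm at most $2\Gamma$, so $x_t\in K_{t-1}(e)$. Substitute $v=y+e$ and use (15). We obtain a probability density $\varphi$ on $\mathbb B(0,\varrho)$, bounded by $1/(\gamma\operatorname{vol}\mathbb B(0,\varrho))$, such that

$$x_t=\int\varphi(y)\nabla\Psi_{t-1}(y+g_t)\,dy.$$

Integrating (17) against $\varphi$ cancels its last term. Let $Y$ be uniform on $\mathbb B(0,\varrho)$. The increments are nonnegative by (16), so

$$\mathbb E[\Psi_t(Y)-\Psi_{t-1}(Y)]\ge\gamma\int\varphi\,(\Psi_t-\Psi_{t-1})\ge\gamma\kappa R_t=\big(\kappa-\tfrac12\big)R_t.$$

**Step 4: summing over rounds.** Bound $\Psi_T$ from above using the path of minimizers, whose length from $w_0$ is at most $D+C_T$. By (1), $\ell_t(x_t^*)+\kappa R_t\le(\kappa-1)R_t$. Since $\mathbb EY=0$ and $\Psi_0(y)=\langle y,w_0\rangle$,

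$$\big(\kappa-\tfrac12\big)\mathrm{Reg}_T\le\mathbb E\Psi_T(Y)\le(\kappa-1)\mathrm{Reg}_T+(M+\Gamma)(D+C_T).$$

Hence $\mathrm{Reg}_T\le2(\varrho+3\Gamma)(D+C_T)$. Substituting $\Gamma=6\lceil3d/b\rceil G$ and the value of $\varrho$ completes the proof. ∎
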